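# On the Memory Cost of Variance Reduction in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced methods for a sum of $n$ smooth convex functions on $\mathbb R^d$ come in two kinds. SAG and SAGA keep a table of $n$ gradients, while SVRG differentiates every sampled function twice. We prove that some such price is unavoidable. Suppose that a method receives one gradient per independently sampled function, and let $\kappa$ be the condition number. Among linear-span methods that store $r\le\min\{n,\kappa\}$ vectors, the optimal number of samples is $n\sqrt{\kappa/r}\,\log(1/\epsilon)$, up to a factor $\log n$. We then drop all structural assumptions. For $\kappa\le n$ and in high dimension, every algorithm with $rd$ bits of memory needs $\tilde\Omega(n(\kappa/r)^{1/5})$ samples. Consequently, $\tilde\Theta(\kappa d)$ bits are necessary and sufficient for convergence in $\tilde O(n)$ samples. In the standard regime $\kappa=n$, the table of SAGA therefore cannot be compressed by more than logarithmic factors. The tradeoff for span methods extends to asynchronous computation.

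## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1.1}$$

where each $f_i$ is convex with an $L$-Lipschitz gradient and $f$ is $\lambda$-strongly convex. Write $\kappa=L/\lambda$. Stochastic gradient descent (SGD) samples an index, evaluates one gradient, and stores one vector. It converges sublinearly. Variance reduced (VR) methods reach accuracy $\epsilon$ with $O((n+\kappa)\log(1/\epsilon))$ gradients, but they give up part of the simplicity of SGD. SAG [14] and SAGA [7] keep its access to the data and store $n$ vectors. SVRG [11] keeps its storage and evaluates each sampled function at a second point.

Reddi, Hefny, Sra, Póczos and Smola [22] placed these methods in one framework and gave asynchronous versions. Their hybrid method HSAG uses a table for some indices and a second evaluation for the others. They left open the tradeoff between space, time and accuracy, and its effect on asynchronous methods.

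We address the basic question behind this tradeoff: *how much variance reduction is possible without a second evaluation and with only a small table?* The known oracle lower bounds cannot answer it, because they do not depend on memory.

**Contributions.** We study methods that obtain one gradient per independently sampled component. Throughout, $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

1. We give a method that stores $r+O(1)$ vectors and uses $O(n\log n\,\sqrt{\kappa/r}\,\log(1/\epsilon))$ samples. It tolerates delays up to $n/\sqrt r$ at no further cost (Theorem 1).
2. We prove that this is optimal, up to the factor $\log n$, among all linear-span methods with that storage (Theorem 2). The speedup over accelerated batch gradient descent is thus the square root of the number of stored vectors.
3. Our main result applies to all algorithms, including those that sketch, quantize or hash their gradients. For $\kappa\le n$, an algorithm with $S\ge d$ bits needs $\tilde\Omega(n(\kappa d/S)^{1/5})$ samples (Theorem 3). This determines the memory required for nearly linear sample complexity.

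Below that memory threshold, the exponent $1/5$ for general algorithms does not match the exponent $1/2$ of the upper bound. We leave this gap open.

**Related work.** Without memory limits, the complexity of (1.1) is $\tilde\Theta(n+\sqrt{n\kappa})$ [1, 13, 24]. Several methods shrink the table by sharing entries between similar examples [10], recomputing gradients [20], or sketching [9]. Arjevani [2] and Arjevani et al. [3] study a different obstacle to variance reduction, namely not knowing which component was sampled. Our algorithms know the entire index history. Asynchronous VR methods were developed further in [15, 25], and the cost of delay for span methods was determined in [4].

Memory lower bounds are known for nonsmooth convex optimization [16, 17] and for regression from fresh samples [19, 23]. They concern the $d^2$ memory of cutting-plane and second-order methods. Raz and Zhan [21] and Dinur [8] prove time–space tradeoffs for Boolean functions whose input bits are sampled at random. Like theirs, our arguments exploit the unpredictability of future indices. We know of no earlier lower bound on the size of the gradient table of VR methods.

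Some ingredients are borrowed. The outer iteration in Theorem 1 and its analysis are those of loopless Katyusha [1, 12]. Theorem 2 starts from the block version [13] of Nesterov's chain [18]. Hiding random directions behind flat regions follows Woodworth and Srebro [24]. Bounding the conditional mean of a Gaussian by a number of bits is standard in distributed estimation [5]. The new ingredients are the masking arguments, chiefly Lemma 2.

## 2 A Framework for Single-Gradient Methods

At step $t$, an index $i_t$ is drawn uniformly from $[n]$, independently of the past. The method chooses one point $x_t$ and receives $g_t=\nabla f_{i_t}(x_t)$. After $T$ steps it returns $\hat x$. It *attains accuracy $\epsilon$* if, with probability at least $2/3$,

$$f(\hat x)-f(x^*)\le\epsilon\,\big(f(0)-f(x^*)\big).$$

In our lower bounds the method may see $i_t$ before choosing $x_t$. Our algorithm does not need this. We measure storage in two ways.

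**Span methods with storage $r$.** The method maintains a subspace $V_t$, the span of its stored vectors, such that

$$V_0=\{0\},\qquad \dim V_t\le r,\qquad x_t\in V_{t-1},\qquad V_t\subseteq V_{t-1}+\operatorname{span}\{g_t\},\qquad \hat x\in V_T .$$

Its choices may depend on anything except future indices. In particular, step sizes, momentum and the contents of the table may be fully adaptive.

**General algorithms with $S$ bits.** The algorithm keeps a state in $\{0,1\}^S$ between steps. It has free access to a random seed and to all indices drawn so far. Queries and the output are arbitrary measurable functions of these data. The next state may also depend on the exact gradient just received.

Algorithm 1 uses a small cache to imitate the second evaluation of SVRG. It maintains a snapshot $\tilde x$ and calls two subroutines.

- **Refill.** Choose a uniformly random set $R\subseteq[n]$ of size $r$, and set $U=\emptyset$. Query $\tilde x$ until every index has appeared. Form $\nabla f(\tilde x)$ from the first answer for each index, and store $\nabla f_i(\tilde x)$ for $i\in R$.
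- **Draw$(x)$.** Let the target set be $U$ with probability $|U|/n$, and $R\setminus U$ otherwise. Query $x$ until the sampled index $i$ lies in the target set. Add $i$ to $U$ and return $\nabla f_i(x)-\nabla f_i(\tilde x)$. After $\lceil r/2\rceil$ draws from one cache, call Refill.

> **Algorithm 1: Cached variance reduction**
>
> Set $\gamma=\sqrt\kappa$, $b=4\lceil\sqrt r\rceil$, $\beta=2\gamma/b$ and $y=z=\tilde x=0$. Call Refill. Then repeat:
>
> 1. $x\leftarrow\big[(1-1/\gamma)z+\beta\tilde x+(\gamma-1-\beta)y\big]/(\gamma-1/\gamma)$.
> 2. $v\leftarrow\nabla f(\tilde x)+{}$ the average of $b$ calls to Draw$(x)$.
> 3. With probability $1/b$, set $\tilde x\leftarrow y$ and call Refill.
> 4. $y\leftarrow x-v/L$ and $z\leftarrow(1-1/\gamma)z+x/\gamma-v/(\gamma\lambda)$.
>
> Return $y$.

### 2.1 Convergence Analysis

We say that the computation has *delay $\tau$* if the answer to query $t$ arrives only after query $t+\tau$ has been issued. The serial case is $\tau=0$.

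**Theorem 1.** *Let $n\ge2$, $\kappa\ge4$, $1\le r\le\min\{n,\kappa\}$ and $\epsilon\le1/2$. Algorithm 1 is a span method with storage $r+O(1)$. Under delay $\tau$, it attains accuracy $\epsilon$ with*

$$T=O\Big(\Big(\frac{n\log n}{\sqrt r}+\tau\Big)\sqrt\kappa\,\log\frac1\epsilon\Big).$$

For $\kappa\le n$, a cache of $\kappa$ gradients therefore gives the rate of SAGA up to a factor $\log n$.

Counting bits requires a bound on the scale of the problem. Call an instance *polynomially scaled* if $L^{\pm1}$, $(f(0)-f(x^*))^{\pm1}$ and $\max_i\|\nabla f_i(0)\|$ are at most a fixed, sufficiently large power of $nd\kappa/\epsilon$. On such instances Algorithm 1 runs in $O(rd\log(nd\kappa/\epsilon))$ bits, as shown in the appendix. All our hard instances are polynomially scaled.

## 3 Limits of Variance Reduction with Small Memory

Both lower bounds add a large linear term $\langle c_i,x\rangle$ to each component. These terms cancel, or nearly cancel, in $f$. In an individual gradient, however, $c_i$ masks everything else.

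A second evaluation of $f_i$ would remove the mask at once. A single-gradient method must instead carry information about $c_i$ until $i$ is sampled again, or wait until all the masks cancel. We make this precise over windows of $\Theta(n)$ steps, and construct functions whose minimization takes many windows.

### 3.1 Span Methods

We begin with the simpler argument, which gives the sharp exponent.

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $n\ge2$, $\kappa\ge11$, $1\le r\le\min\{n,\kappa\}$ and $\epsilon\le\epsilon_0$. There is an instance of (1.1), of dimension $O(n+\sqrt{r\kappa}\log(1/\epsilon))$, on which every span method with storage $r$ that attains accuracy $\epsilon$ has*

$$T\ge c\,n\sqrt{\kappa/r}\,\log(1/\epsilon).$$

For constant $r$, this is the complexity of accelerated batch gradient descent. For $r=n\le\kappa$, it is the familiar $\sqrt{n\kappa}\log(1/\epsilon)$.

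Under delay, pending gradients also occupy memory, so it is natural to take $\tau\le r$.

**Corollary 1.** *In the setting of Theorem 2, suppose that $\tau\le r\le\frac12\min\{n,\kappa\}$ and that $r$ exceeds an absolute constant. Up to a factor $O(\log n)$, the optimal worst-case complexity of span methods with storage $r$ and delay $\tau$ is*

$$\big(n/\sqrt r+\tau\big)\sqrt\kappa\,\log(1/\epsilon).$$

In this range, storage beyond about $(n/\tau)^2$ vectors brings no further gain.

### 3.2 General Algorithms

Dimension counting does not apply to general algorithms. Such an algorithm can keep a few bits about every mask, or combine masked gradients nonlinearly and decode the result much later. The next theorem covers all these strategies.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Put $r=S/d+\log(nd)$, and suppose that*

$$Cr\le\kappa\le n,\qquad d\ge C\kappa^{6/5}\log n .$$

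*Every $S$-bit algorithm that attains accuracy $1/20$ on all polynomially scaled instances of (1.1) has*

$$T\ge c\,n\,(\kappa/r)^{1/5}.$$

Combining this with Theorem 1 locates the memory threshold.

**Corollary 2.** *Let $n^{\Omega(1)}\le\kappa\le n$ and $C\kappa^{6/5}\log n\le d\le n^{O(1)}$. On polynomially scaled instances, $\tilde\Theta(\kappa d)$ bits are necessary and sufficient to attain accuracy $1/20$ with $\tilde O(n)$ samples.*

Consider the regime $L/\lambda=n$ emphasized in [22], with $d$ as in Corollary 2 and independently sampled indices.

| Gradients per sample | Memory | Samples |
|---|---|---|
| two (SVRG) | $\tilde O(d)$ | $\tilde O(n)$ |
| one (SAGA) | $\tilde O(nd)$ | $\tilde O(n)$ |
| one, any algorithm | $n^{1-\delta}d$ bits | $\tilde\Omega(n^{1+\delta/5})$ |
| one, best span method | $n^{1-\delta}$ vectors | $\tilde\Theta(n^{1+\delta/2})$ |

In the proof of Theorem 3, every component holds a very noisy copy of the next useful direction. To make progress, the algorithm must average many unmasked copies. Lemma 2 shows that within $n/8$ steps, $rd$ bits allow it to average effectively only $O(r)$ of them. Its proof accounts for information that is stored but not yet decodable, by revealing a random set of components and shrinking that set over time.

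## 4 Discussion & Future Work

With one gradient per independent sample, the speed of SAG and SAGA requires a large memory. A second gradient of the same sample removes this requirement. So the two mechanisms combined in HSAG cannot both be discarded.

The results concern general convex components in high dimension, accessed only through gradients. For linear predictors, a stored scalar and the resampled example reconstruct an old gradient, so the table is smaller there. Our lower bounds also do not cover methods that choose their own indices.

The main open problem is to raise the exponent in Theorem 3 to $1/2$, and to extend the resulting bound to $\kappa>n$.

## References

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.

[2] Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sums optimization. *NIPS*, 2017.

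[3] Y. Arjevani, A. Daniely, S. Jegelka, H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. Preprint, 2020.

[4] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.

[5] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[6] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[7] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

[8] I. Dinur. Time-space lower bounds for bounded-error computation in the random-query model. *SODA*, 2024.

[9] R. Gower, P. Richtárik, F. Bach. Stochastic quasi-gradient methods: Variance reduction via Jacobian sketching. *Math. Program.*, 2021.

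[10] T. Hofmann, A. Lucchi, S. Lacoste-Julien, B. McWilliams. Variance reduced stochastic gradient descent with neighbors. *NIPS*, 2015.

[11] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[12] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

[13] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.

[14] N. Le Roux, M. Schmidt, F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. *NIPS*, 2012.

[15] R. Leblond, F. Pedregosa, S. Lacoste-Julien. Improved asynchronous parallel optimization analysis for stochastic incremental methods. *JMLR*, 2018.

[16] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

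[17] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, 2026.

[20] A. Raj, S. Stich. k-SVRG: Variance reduction for large scale optimization. Preprint, 2018.

[21] R. Raz, W. Zhan. The random-query model and the memory-bounded coupon collector. *ITCS*, 2020.

[22] S. Reddi, A. Hefny, S. Sra, B. Póczos, A. Smola. On variance reduction in stochastic gradient descent and its asynchronous variants. *NIPS*, 2015.

[23] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[24] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

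[25] K. Zhou, A. M.-C. So, J. Cheng. Accelerating perturbed stochastic iterates in asynchronous lock-free optimization. arXiv:2109.15292, 2021.

## A Appendix

**Notation.** Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and matrix norms are spectral. Put $\rho(x)=\sqrt{1+\|x\|^2}$. For a matrix $Z$ with columns $z_1,\dots,z_K$ and numbers $A>0$, $\theta\ge0$, define

$$G_{Z,A,\theta}(x)=\sum_{j=1}^K\ \max_{0\le\alpha_j\le A}\Big\{\alpha_j\langle z_j,x\rangle+(A-\alpha_j)\theta\rho(x)-\tfrac12\alpha_j^2\Big\}. \tag{A.1}$$

We call the $j$th term a *link*. It is *inactive* at $x$ if $\langle z_j,x\rangle\le\theta\rho(x)$, in which case its maximizer is $\alpha_j=0$. Lemmas 1 and 2 are stated and proved at the end.

### Proof of Theorem 1

**Sampling.** Condition on the indices accepted by Draw so far and on the past coin flips. These determine the iterates. By symmetry, $R\setminus U$ is a uniformly random subset of $[n]\setminus U$ of its size. Hence the next accepted index is uniform on $[n]$.

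At every draw $|U|<r/2$, so a draw takes at most $1+2n/r$ steps in expectation. A refill takes $O(n\log n)$ steps in expectation. In $k$ iterations, the expected number of refills is at most $1+k/b+2kb/r=1+O(k/\sqrt r)$.

Under delay, we discard the $\tau$ pending answers whenever the query point changes. This happens $O(1)$ times per iteration or refill. So $k\ge\sqrt r$ iterations take $O(k(n\log n/\sqrt r+\tau))$ steps in expectation.

**Convergence.** Rescale so that $\lambda=1$ and $L=\gamma^2$. Fix an iteration, denote updated variables by a superscript $+$, and write

$$F=f-f(x^*),\qquad \nabla=\nabla f(x),\qquad D=f(\tilde x)-f(x)-\langle\nabla,\tilde x-x\rangle .$$

We have $\mathbb Ev=\nabla$. Smoothness and convexity of the components give $V:=\mathbb E\|v-\nabla\|^2\le2LD/b$, that is, $V/\gamma\le\beta D$.

Let $\bar z=(1-1/\gamma)z+x/\gamma$. Smoothness of $f$ and convexity of the squared norm give

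$$\gamma\,\mathbb EF(y^+)\le\gamma F(x)+\frac{V-\|\nabla\|^2}{2\gamma},$$

$$\frac\gamma2\mathbb E\|z^+-x^*\|^2\le\frac{\gamma-1}2\|z-x^*\|^2+\frac12\|x-x^*\|^2-\langle\nabla,\bar z-x^*\rangle+\frac{V+\|\nabla\|^2}{2\gamma}.$$

By the definition of $x$, we have $\bar z-x=\beta(x-\tilde x)+(\gamma-1-\beta)(x-y)$. Both coefficients are nonnegative. Strong convexity therefore yields

$$\langle\nabla,\bar z-x^*\rangle\ge\gamma F(x)+\tfrac12\|x-x^*\|^2-\beta F(\tilde x)-(\gamma-1-\beta)F(y)+\beta D .$$

Set $\Gamma=b(\beta+\frac12)\le6\gamma$ and $\Phi=\gamma F(y)+\frac\gamma2\|z-x^*\|^2+\Gamma F(\tilde x)$. Combining the last three displays with step 3 of the algorithm,

$$\mathbb E\Phi^+\le(\gamma-\tfrac12)F(y)+\frac{\gamma-1}2\|z-x^*\|^2+(\Gamma-\tfrac12)F(\tilde x)\le\Big(1-\frac1{12\gamma}\Big)\Phi. \tag{A.2}$$

Initially $\Phi\le8\gamma F(0)$. After $O(\sqrt\kappa\log(1/\epsilon))$ iterations, we thus have $\mathbb EF(y)\le\epsilon F(0)/6$. Stop the method if it exceeds six times our bound on its expected number of steps. Two applications of Markov's inequality finish the proof. ∎

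**Finite precision.** Suppose that every stored vector is rounded with error at most $\delta$. On a polynomially scaled instance, this changes the result of one iteration by at most $\delta$ times a polynomial in $nd\kappa/\epsilon$.

The function $\sqrt F$ is $\sqrt{L/2}$-Lipschitz, so $\sqrt\Phi$ has a polynomial Lipschitz constant. By (A.2) and Minkowski's inequality, rounding adds only a polynomial multiple of $\delta$ to our bound on $(\mathbb E\Phi)^{1/2}$. Markov's inequality also keeps all stored vectors polynomially bounded with high probability. Hence $O(\log(nd\kappa/\epsilon))$ bits per coordinate suffice. The sets $R,U$ and all counters are functions of the seed and the index history.

### Proof of Theorem 2

**The instance.** Choose $r$ disjoint classes of $\lfloor n/r\rfloor$ indices each. Put $\omega=\lfloor n/r\rfloor/n\in[1/(2r),1/r]$ and $\lambda=11/\kappa$. Define $p\in(0,1)$ by $(1-p)^2/p=\lambda/\omega$. Since $(1-p)^2/p=4\sinh^2(\frac12\log\frac1p)$,

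$$\log(1/p)\le\sqrt{22r/\kappa}. \tag{A.3}$$

Let $K\ge2$ be minimal with $p^{2K}\le\epsilon$. A vector $x$ consists of blocks $x^1,\dots,x^r\in\mathbb R^K$ and one further block $y(x)\in\mathbb R^n$. Let $Z_a$ have columns $e^a_j-e^a_{j+1}$ for $j<K$, and last column $\sqrt{1-p}\,e^a_K$. Then $\|Z_a\|\le2$. For $i$ in class $a$, set

$$f_i(x)=G_{Z_a,1,\theta}(x)-(1-p)x^a_1+\frac\lambda2\|x\|^2+\sigma\big\langle e_i-\tfrac1n\mathbf 1,\,y(x)\big\rangle .$$

For an index in no class, keep only the last two terms. The last term averages to zero.

Let $f^0$ be the average of the components when $\theta=0$. Each link then equals $\frac12\langle z_j,x\rangle^2$ wherever $\langle z_j,x\rangle\in[0,1]$. Direct substitution shows that the minimizer $x^\circ$ of $f^0$ has coordinates $(x^\circ)^a_j=p^j$ and $y(x^\circ)=0$. Moreover,

$$\Delta_0:=f^0(0)-f^0(x^\circ)=r\omega\,p(1-p)/2 .$$

Choose $\theta$ so that $K\theta\rho(x^\circ)=\epsilon\Delta_0$, and put $\sigma=n/\theta$. By Lemma 1, each $f_i$ is $\lambda$-strongly convex with an $11$-Lipschitz gradient. Also $f^0\le f\le f^0+K\theta\rho$, so $f(0)-f(x^*)\le2\Delta_0$.

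The *depth* of block $a$ at time $t$ is the largest $j$ such that $x^a_j\ne0$ for some $x\in V_t$, or zero if there is none. Let $D_a$ be the depth at time $T$, and let $\bar D$ be the average of the $D_a$. Strong convexity of $f^0$ and Jensen's inequality give

$$f(\hat x)-f(x^*)\ge\frac\lambda2\sum_a\sum_{j=D_a+1}^Kp^{2j}-\epsilon\Delta_0\ge\frac{\Delta_0}2\big(p^{2\bar D}-3\epsilon\big).$$

Success therefore requires $p^{2\bar D}\le7\epsilon$. By (A.3), a method that attains accuracy $\epsilon$ satisfies

$$\mathbb E\bar D\ge\tfrac1{15}\sqrt{\kappa/r}\,\log\frac1{7\epsilon}. \tag{A.4}$$

**Most steps stay masked.** Split time into windows of $\lfloor n/2\rfloor$ steps. Let $F_t$ be the set of indices drawn after step $t$ in the same window. Call step $t$ *masked* if there is a vector $\eta\in\mathbb R^n$ such that

$$\eta_{i_t}=1,\qquad\|\eta\|^2\le2,\qquad\eta=0\text{ on }F_t\setminus\{i_t\},\qquad\eta\perp\mathbf 1,\qquad\eta\perp y(V_{t-1}).$$

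Otherwise call it *exposed*. We claim that

$$\Pr(\text{step }t\text{ is exposed})\le4(r+1)/n. \tag{A.5}$$

Condition on $V_{t-1}$. Call $(i,F)$ *bad* if no such $\eta$ exists when $i_t=i$ and $F_t=F$. For fixed $F$, restrict $\operatorname{span}(\mathbf 1,y(V_{t-1}))$ to the coordinates outside $F$, and let $\Pi$ be the orthogonal projector onto this restriction. If $i\notin F$ and $\Pi_{ii}\le1/2$, then $\eta=(e_i-\Pi e_i)/(1-\Pi_{ii})$ works. Since $\operatorname{tr}\Pi\le r+1$, at most $2(r+1)$ indices outside $F$ are bad.

Badness of $(i,F)$ depends only on $F\setminus\{i\}$, and persists when this set grows. Redrawing every future occurrence of $i$ uniformly from $[n]\setminus\{i\}$ shows that

$$\Pr\big((i,F_t)\text{ bad}\big)\le\Pr\big((i,F_t)\text{ bad}\mid i\notin F_t\big)\le2\Pr\big((i,F_t)\text{ bad},\ i\notin F_t\big).$$

Averaging over $i$ proves (A.5).

**Depth grows slowly.** Fix a class $a$. Cut each window into segments immediately after every exposed step of class $a$. We claim that the depth of block $a$ grows by at most one per segment.

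Let $D<K$ be the depth at the start of a segment. By induction over its steps, we show that the depth stays at most $D+1$, and that there is a vector $\delta\perp\mathbf 1$ with the following properties.

1. For all stored vectors $x$, we have $x^a_{D+1}=\langle\delta,y(x)\rangle$.
2. For every index $l$ still to be drawn in the window, $\sigma\delta_l\in[-1,0]$. If $l$ is outside class $a$, then $\delta_l=0$.
3. The norm $\|\delta\|$ is at most $\sqrt2/\sigma$ times the number of steps taken in the segment. In particular, $\|\delta\|\le\theta$.

Initially $\delta=0$ works. By properties 1 and 3, the next query $x$ satisfies $|x^a_{D+1}|\le\theta\rho(x)$. So links $D+1,\dots,K$ of block $a$ are inactive, and the depth stays at most $D+1$.

Let $i$ be the sampled index. By Lemma 1, the answer is a multiple of $x$ plus a vector $g$ with $y(g)=\sigma(e_i-\mathbf 1/n)$ and $s:=g^a_{D+1}\in[-1,0]$. If $i$ is outside class $a$, then $s=0$. Since $x$ is already stored, property 1 is preserved provided that $\sigma\delta_i=s$.

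For $i$ outside class $a$, this holds by property 2. At a masked step of class $a$, replace $\delta$ by $\delta+(s/\sigma-\delta_i)\eta$. This preserves all three properties. At an exposed step of class $a$, the segment ends. The claim follows.

**Conclusion.** There are at most $1+3T/n$ windows. By (A.5),

$$\mathbb E\bar D\le1+\frac{3T}n+\frac{4(r+1)T}{rn}\le1+\frac{11T}n .$$

Comparing with (A.4) proves the theorem when $\epsilon_0$ is small enough. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1. A delayed method can be simulated serially by storing its pending answers, which takes storage $r+\tau\le2r$. Theorem 2 therefore gives the first term of the lower bound.

For the second term, which is the delay bound of [4], use the above instance with one class. An answer exceeds the depth of its query by at most one, so the final depth is at most $\lceil T/(\tau+1)\rceil$. Now apply (A.4) with $r=1$; that inequality did not use the storage restriction. ∎

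### Proof of Theorem 3

Let $c_0>0$ be a small absolute constant, and take $C$ large in terms of $c_0$. Set

$$J=\lfloor c_0(\kappa/r)^{1/5}\rfloor,\qquad K=20J,\qquad\lambda=\frac{100}\kappa,\qquad\theta=\sqrt{\lambda/K},\qquad q=4K^2\lambda,\qquad\sigma=14n\sqrt d .$$

Then $J\ge1$, $\lambda\le1$, $q\le1$ and $n\lambda\ge100$. The assumption on $d$ makes both $\theta^2d$ and $d/K^3$ exceed any prescribed constant multiple of $\log n$.

**Step 1: the instance.** Draw independent standard Gaussian vectors in $\mathbb R^d$:

$$u_0,\dots,u_{K-1},\qquad \xi_{ij}\quad(i\in[n],\ j\in[K]),\qquad\zeta .$$

Put $u_K=0$. Draw independent masks $c_i\sim N(0,\sigma^2I_d)$, and define

$$z_{ij}=\frac{\sqrt q\,(u_{j-1}-u_j)+\xi_{ij}}{\sqrt d},\qquad p_j(x)=\sqrt{q/d}\,\langle u_j,x\rangle,\qquad\tilde c=\frac1n\sum_ic_i+\frac{\zeta}{\kappa\sqrt d}.$$

With $Z_i=[z_{i1},\dots,z_{iK}]$, let

$$f_i(x)=G_{Z_i,\theta,\theta}(x)-\theta p_0(x)+\frac\lambda2\|x\|^2+\langle c_i-\tilde c,\,x\rangle .$$

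Let $x^\circ$ be the vector of least norm such that $p_j(x^\circ)=(K-j)\theta/2$ for $0\le j<K$. Let $\mathcal E$ be the event that all the following hold.

- The singular values of $[u_0,\dots,u_{K-1}]$ lie in $[\sqrt d/2,2\sqrt d]$, and every matrix $[\xi_{i1},\dots,\xi_{iK}]$ has norm at most $2\sqrt d$.
- We have $\|\zeta\|\le2\sqrt d$, $\max_i\|c_i\|\le2\sigma\sqrt d$, and $\|\frac1n\sum_i\sum_{j\le k}\xi_{ij}\|\le2\sqrt{Kd/n}$ for every $k$.
- We have $\langle\xi_{ij},x^\circ\rangle\le\theta\sqrt d/2$ for every $i,j$.

The singular values of a $d\times K$ standard Gaussian matrix lie within $\sqrt K+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ [6]. This controls the first two conditions. The first condition gives $\|x^\circ\|\le K^{3/2}\theta/\sqrt q=1/2$. Since $x^\circ$ is independent of the $\xi_{ij}$, the third condition then fails with probability at most $nKe^{-\theta^2d/2}$. Hence $\Pr(\mathcal E)\ge0.9$.

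On $\mathcal E$ we have $\|Z_i\|\le6$. By Lemma 1, each $f_i$ is then $\lambda$-strongly convex with a $100$-Lipschitz gradient.

**Step 2: what a solution must find.** Work on $\mathcal E$. All links are inactive at $0$ and at $x^\circ$. Using $K\theta^2=\lambda$ and $\rho(x^\circ)\le9/8$,

$$f(x^\circ)-f(0)\le\frac\lambda8-\frac\lambda2+\frac\lambda8+\frac\lambda{100}=-0.24\lambda. \tag{A.6}$$

For a lower bound, fix $k\in[K]$. In (A.1), take $\alpha_j=\theta$ for $j\le k$ and $\alpha_j=0$ otherwise. The terms $p_j$ telescope. The linear terms coming from the $\xi_{ij}$ and $\zeta$ total at least

$$-\big(2\sqrt{\lambda/n}+\lambda/50\big)\|x\|\ge-0.22\lambda\|x\|.$$

Since $\frac\lambda2\|x\|^2-0.22\lambda\|x\|\ge-0.03\lambda$, we obtain

$$f(x)-f(0)\ge-\theta p_k(x)-\tfrac32k\theta^2+(K-k)\theta^2(\rho(x)-1)-0.03\lambda. \tag{A.7}$$

Taking $k=K$ gives $f(0)-f(x^*)\le2\lambda$. Together with (A.6) and the bounds in $\mathcal E$, this shows that the instance is polynomially scaled.

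If $k\le J$ and $p_k(x)\le\theta\rho(x)/2$, the right side of (A.7) is at least $-2k\theta^2-0.03\lambda\ge-0.13\lambda$. Then $f(x)-f(x^*)\ge0.11\lambda$ by (A.6). We conclude:

$$p_k(x)\le\tfrac12\theta\rho(x)\text{ for some }k\in[J]\quad\Longrightarrow\quad x\text{ does not have accuracy }1/20. \tag{A.8}$$

**Step 3: an auxiliary run.** Extend the algorithm so that after step $T$ it queries its output forever. Put

$$m=\lfloor n/8\rfloor,\qquad a=\frac{\sqrt d}{8K^{3/2}}=\frac{\theta\sqrt d}{4\sqrt q},$$

and draw further independent standard Gaussian vectors $\nu_1,\dots,\nu_J$. We run the algorithm in phases $j=1,\dots,J$, each of at most $m$ steps. Each phase takes its indices from its own list of $m$ independent uniform indices.

In phase $j$, the oracle evaluates the gradient formula of Lemma 1 with $\alpha_l=0$ for all $l>j$. It also projects the contribution of $G_{Z_i,\theta,\theta}$ onto the ball of radius $7$. On $\mathcal E$ this projection has no effect, because that contribution has norm at most $6\theta\sqrt K+K\theta^2\le7$.

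Before drawing each index, consider the $n$ queries $x$ that the algorithm would make for the $n$ possible indices. Call the vectors $x/\rho(x)$ the *candidates*. They have norm at most one. If some candidate $X$ satisfies

$$\langle u_j+\nu_j,X\rangle\ge a,$$

we *interrupt* the phase and begin the next one. This decision precedes the draw, so the indices actually used are uniform and independent of each other and of the instance.

**Step 4: a phase is interrupted with probability at most $1/10$.** Fix $j$, and write $u=u_j$, $\nu=\nu_j$ and $\Xi=\sum_i\xi_{ij}$. Let $X$ be the first candidate that causes an interruption, or $X=0$ if there is none.

Condition on the seed, on $u_l,\nu_l$ for $l\le j$, on $\xi_{il}$ for $l<j$, and on the index lists of the earlier phases. The pairs $Y_i=(c_i,\xi_{ij})$ keep their original joint law.

Let $M_t$ consist of $\tilde c$, the algorithm's state, and the numbers of steps taken so far in phases $1,\dots,j$. Here $t$ counts steps of phase $j$, and $M_t$ is frozen after an interruption. Under our conditioning, $M_0$ depends only on the masks and $\zeta$. The oracle's answer is $c_i$, plus a vector of norm at most $7$, plus terms computable from $M_{t-1}$ and the indices. So the phase has the form required by Lemma 2.

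We have $I(Y_1,\dots,Y_n;\tilde c)=\frac d2\log(1+196nd^2\kappa^2)$, and the rest of $M_t$ takes at most $2^Sn^J$ values. The information hypothesis of Lemma 2 therefore holds with

$$B=S+J\log n+\tfrac d2\log(1+196nd^2\kappa^2)=O(rd).$$

Since $X$ is determined by $M_m$ and the indices, and $\|X\|\le1$, the lemma gives

$$|\mathbb E\langle X,\Xi\rangle|\le2\sqrt{B+1}. \tag{A.9}$$

Now remove the conditioning. The vector $X$ depends on $(u,\nu,\xi_{1j},\dots,\xi_{nj})$ only through $u+\nu$ and the vectors $\xi_{ij}-\sqrt q\,u$. The Gaussian vector $u-\nu+\sqrt q\,\Xi$ is uncorrelated with all of these, so it is independent of $X$. By (A.9),

$$\mathbb E\langle X,u-\nu\rangle=-\sqrt q\,\mathbb E\langle X,\Xi\rangle\le2\sqrt{q(B+1)} .$$

If phase $j$ were run without interruption, it would have at most $n^2$ candidates, all independent of $\nu$. Hence $\mathbb E|\langle X,\nu\rangle|\le\sqrt{2\log(2n^2)}$. It follows that

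$$a\Pr(\text{interruption})\le\mathbb E\langle X,u+\nu\rangle\le2\sqrt{q(B+1)}+2\sqrt{2\log(2n^2)} .$$

Here $q(B+1)/a^2=O(K^5r/\kappa)=O(c_0^5)$, and $a^2$ is a large multiple of $\log n$. So the probability is at most $1/10$.

**Step 5: comparison with the true run.** By the same independence,

$$|\langle\nu_j,X\rangle|\le a\quad\text{for every }j\text{ and every candidate }X\text{ of phase }j,$$

except with probability $2Jn^2e^{-a^2/2}$. When this holds, every query $x$ answered in phase $j$ satisfies $\langle u_j,x\rangle\le2a\rho(x)$. Equivalently,

$$p_j(x)\le\theta\rho(x)/2. \tag{A.10}$$

Such a query is independent of $u_l$ and $\xi_{il}$ for $l>j$. For $l>j$, the quantity $\langle z_{il},x\rangle$ is therefore a conditionally centered Gaussian of variance at most $3\|x\|^2/d$, plus the term $p_j(x)$ when $l=j+1$. Except with probability $JmKe^{-\theta^2d/24}$, these Gaussians are at most $\theta\rho(x)/2$ for every answered query and its sampled index. By (A.10), every omitted link is then inactive.

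The two exceptional probabilities total at most $1/10$. Outside these events, and on $\mathcal E$, the auxiliary run coincides with the true run.

By Step 4 and Markov's inequality, with probability at least $4/5$ fewer than $J/2$ phases are interrupted. The auxiliary run then has at least $Jm/2$ steps.

Suppose that $T+1\le Jm/2$. On the events above, the output is queried in some phase $k\le J$, so it fails by (A.8) and (A.10). Thus

$$\Pr(\mathcal E\text{ and success})\le\tfrac15+\tfrac1{10}<\tfrac23\cdot0.9,$$

which contradicts the assumed guarantee. Therefore $T>Jm/2-1=\Omega(n(\kappa/r)^{1/5})$. ∎

**Proof of Corollary 2.** For sufficiency, apply Theorem 1 in finite precision with $r=\lfloor\kappa\rfloor$. For necessity, Theorem 3 gives $S/d+\log(nd)\ge\kappa\min\{1/C,(cn/T)^5\}$. ∎

### Other Lemmata

**Lemma 1.** *The function $G=G_{Z,A,\theta}$ is convex, and*

$$\nabla G(x)=\sum_j\Big[\alpha_jz_j+(A-\alpha_j)\,\theta\,\frac x{\rho(x)}\Big],$$

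*where $\alpha_j$ is the projection of $\langle z_j,x\rangle-\theta\rho(x)$ onto $[0,A]$. The gradient is Lipschitz with constant $(\|Z\|+\theta\sqrt K)^2+KA\theta$.*

*Proof.* Each link is a maximum of convex functions with the stated unique maximizer. This gives convexity and the gradient formula. Both $\rho$ and $\nabla\rho$ are $1$-Lipschitz, so $x\mapsto(\alpha_j)_j$ is $(\|Z\|+\theta\sqrt K)$-Lipschitz. If $\alpha'$ is the maximizer at $x'$, then

$$\nabla G(x)-\nabla G(x')=\sum_j(\alpha_j-\alpha_j')\big(z_j-\theta\nabla\rho(x)\big)+\sum_j(A-\alpha_j')\,\theta\big(\nabla\rho(x)-\nabla\rho(x')\big),$$

and the Lipschitz bound follows. ∎

The next lemma says that a small memory cannot add up masked vectors. Without masks, a single running sum would make the left side of its conclusion of order $md$.

**Lemma 2 (masked sums).** *Let $c_i\sim N(0,\sigma^2I_d)$ and $\xi_i\sim N(0,I_d)$, for $i\in[n]$, all be independent. Put $Y_i=(c_i,\xi_i)$. Let $M_0$ be a function of $c_1,\dots,c_n$ and independent randomness.*

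*Let $1\le m\le n/8$. Draw $i_1,\dots,i_m$ uniformly from $[n]$, independently of each other and of all the above, and write $\mathcal I_t=(i_1,\dots,i_t)$. Suppose that $M_t$ is a function of $(M_{t-1},\mathcal I_t,g_t)$, where*

$$g_t=c_{i_t}+h_t(M_{t-1},\mathcal I_t,\xi_{i_t}),\qquad\|h_t\|\le\frac\sigma{2n\sqrt d}.$$

*If $I(Y_1,\dots,Y_n;M_t\mid\mathcal I_t)\le B$ for every $t$, then*

$$\mathbb E\Big\|\,\mathbb E\Big[\sum_i\xi_i\ \Big|\ M_m,\mathcal I_m\Big]\Big\|^2\le4(B+1).$$

*Proof.* For $W\subseteq[n]$, define

$$O_t(W)=\big(\mathcal I_t,M_t,(Y_i)_{i\in W}\big),\qquad\Xi_W=\sum_{i\notin W}\xi_i,\qquad P_t(W)=\mathbb E\big\|\mathbb E[\Xi_W\mid O_t(W)]\big\|^2 .$$

Thus $P_t(W)$ measures how well the memory predicts the sum over the unrevealed components. We have $P_0(W)=0$, and we must bound $P_m(\emptyset)$.

*One step.* Fix $t<m$ and a set $W$ of size $k\le n/2$. Write $O=O_t(W)$, condition on $i_{t+1}=i$, and let $g=c_i+h$ be the resulting answer.

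If $i\in W$, then $g$ is a function of $O$, so the potential does not increase.

If $i\notin W$, the new observation is a function of $(O,g)$. For a random vector $Z$, put $\Delta Z=\mathbb E[Z\mid O,g]-\mathbb E[Z\mid O]$. By orthogonality of conditional expectations, the potential increases by at most

$$\mathbb E\|\Delta\Xi_W\|^2\le2\,\mathbb E\|\Delta\xi_i\|^2+2\,\mathbb E\|\Delta\Xi_{W\cup\{i\}}\|^2. \tag{A.11}$$

*The first term.* Any law on $\mathbb R^d$ with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $N(0,I_d)$. Hence

$$\mathbb E\|\Delta\xi_i\|^2\le\mathbb E\|\mathbb E[\xi_i\mid O,g]\|^2\le2I(\xi_i;O,g).$$

Let $\varphi$ be the density of $N(0,\sigma^2I_d)$. This mutual information is at most the relative entropy of the law of $(\xi_i,O,g)$ with respect to the product of the law of $\xi_i$, the law of $O$, and $\varphi$. Given $(\xi_i,O)$, the map $c_i\mapsto g$ is a translation. Therefore

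$$I(\xi_i;O,g)\le I(Y_i;O)+\mathbb E\log\frac{\varphi(c_i)}{\varphi(c_i+h)}=I(Y_i;O)+\frac{\mathbb E[2\langle c_i,h\rangle+\|h\|^2]}{2\sigma^2}\le I(Y_i;O)+\frac1n .$$

The variables $Y_i$ with $i\notin W$ are independent of each other and of $(\mathcal I_t,(Y_l)_{l\in W})$. Consequently $\sum_{i\notin W}I(Y_i;O)\le B$. After averaging over $i$, the first term in (A.11) contributes at most $4(B+1)/n$.

*The second term.* The pair $(O,g)$ is a function of $O_t(W\cup\{i\})$, so

$$0\le\mathbb E\|\Delta\Xi_{W\cup\{i\}}\|^2\le P_t(W\cup\{i\})-\mathbb E\big\|\mathbb E[\Xi_{W\cup\{i\}}\mid O]\big\|^2. \tag{A.12}$$

The average of $\Xi_{W\cup\{i\}}$ over $i\notin W$ is $\frac{n-k-1}{n-k}\Xi_W$. By Jensen's inequality, the subtracted term in (A.12) has average at least $(\frac{n-k-1}{n-k})^2P_t(W)$.

Let $Q_t(k)$ be the average of $P_t(W)/(n-k)^2$ over all sets $W$ of size $k$. Averaged over $W$ and $i\notin W$, the right side of (A.12) is then at most

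$$(n-k-1)^2\big(Q_t(k+1)-Q_t(k)\big).$$

The same Jensen argument applies at $t=m$. Thus $Q_t(k+1)\ge Q_t(k)$ for all $t\le m$ and $k\le n/2$.

*Summation.* Put $s=16(B+1)/n^3$. Combining the two terms gives, for $k\le n/2$,

$$Q_{t+1}(k)\le Q_t(k)+2\big(Q_t(k+1)-Q_t(k)\big)+s .$$

Let $H_t(\ell)=\sum_{k=0}^{\ell-1}Q_t(k)$. Telescoping and monotonicity yield, for $\ell\le n/2$,

$$H_{t+1}(\ell)\le H_t(\ell)+2Q_t(\ell)+\ell s\le H_t(\ell+2)+\ell s .$$

Apply this $m$ times, starting from $H_m(2m)$. The argument never exceeds $4m\le n/2$, and $H_0=0$. Hence

$$2m\,Q_m(0)\le H_m(2m)\le4m^2s .$$

Finally, $P_m(\emptyset)=n^2Q_m(0)\le32m(B+1)/n\le4(B+1)$. ∎
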